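Claude

*Autonomous unpublished manuscript*

Technical Note

# Q-Learning in Measurable State Spaces: Novelty and What an Exploring Agent Can Learn

**Abstract.** Watkins and Dayan (1992) proved that Q-learning converges in a finite world under a sampling condition that no method can do without. This paper finds such a condition for discounted worlds with any standard Borel state space, finitely many actions and bounded rewards. The agent follows one trajectory, gives every action probability at least $\eta$ at every step, and is judged by its long-run average error at the states it meets. No continuity, mixing, recurrence or realizability is assumed.

The condition is that the trajectory have zero *novelty* $\rho$: it must enter new cells of any fixed countable partition at a vanishing rate. One model-free learner, built from Q-learning tables and given $\eta$ and the discount factor $\gamma$, has error $O(\rho^\kappa\log^3(e/\rho))$ with probability 1, where $\kappa=\min\{1/3,\log\gamma/\log\eta\}$. If the condition fails, every method fails for some rewards. If $\gamma^3\ge\eta$, no method has a better worst-case exponent. We also compute the novelty of every stationary policy. Finally, we construct a world in which $\epsilon$-optimal behaviour can be learned for every $\epsilon>0$, but no agent learns optimal behaviour for all rewards.

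**Keywords.** Q-learning, reinforcement learning, universal consistency, action-replay process, general state spaces

## 1. Introduction

Q-learning (Watkins, 1989) estimates the optimal action values of a controlled Markov process directly from experience. Watkins and Dayan (1992) proved that it converges, with suitable learning rates and a look-up table, when the world is finite and every action is tried infinitely often in every state. They also observed that no method can be sure of succeeding on less. For finite worlds, then, we know what experience learning needs, and one simple rule makes do with it.

In an infinite world a state may never recur. Later theorems cover this case by sufficient conditions. Some assume continuity of the world together with independent, ergodic or regularly covering samples (Ormoneit & Sen, 2002; Szepesvári & Smart, 2004; Shah & Xie, 2018; Kara, Saldi & Yüksel, 2023). Others assume a known class containing the optimal values, together with well-spread data (Xie & Jiang, 2021). A correct linear class does not by itself make Q-learning reliable (Mehta & Meyn, 2026).

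For prediction without control, the exact condition is known. Hanneke (2021) showed that the inputs must visit sublinearly many cells of every countable partition. Blanchard (2022) and Blanchard and Jaillet (2023) showed that this suffices, and Blanchard, Hanneke and Jaillet (2023a) extended the result to contextual bandits with finitely many actions. These are the closest predecessors of this paper. In them, actions do not affect later inputs and the learner does not train on its own estimates.

This paper shows that Hanneke's condition also decides whether an agent that keeps exploring can learn optimal action values, on average along its trajectory. It further bounds the error when the condition fails. The parallel with bandits then breaks: the condition does not suffice for acting optimally.

Section 2 describes the task, the learner and the main theorems. Section 3 gives the convergence proof, and section 4 treats stationary policies and optimal behaviour. The lemmas and the remaining theorems are proved in the appendix.

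## 2. The task for the learner

The states form a standard Borel space $X$, which we identify with a Borel subset of $[0,1)$. There are $A$ actions, with $2\le A<\infty$. At step $n$ the agent observes $x_n$ and chooses $a_n$. Given the whole past, the reward $r_n$ and next state $x_{n+1}$ are drawn from a Borel kernel depending only on $(x_n,a_n)$. Rewards are scaled to lie in $[0,1-\gamma]$, where $0<\gamma<1$. The optimal values are the unique bounded Borel solution of

$$Q^*(x,a)=\mathbb E[r+\gamma V^*(x')\mid x,a],\qquad V^*(x)=\max_aQ^*(x,a),$$

and they lie in $[0,1]$.

Let $\mathcal F_n$ contain everything that precedes the choice of $a_n$, including $x_n$. A *behaviour* is any rule for choosing actions from the past. It may depend on rewards and on the agent's estimates. It is *$\eta$-exploring*, for $\eta>0$, if

$$\text{Prob}[a_n=a\mid\mathcal F_n]\ge\eta\qquad\forall n,a.\tag{1}$$

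For instance, $\epsilon$-greedy behaviour has $\eta=\epsilon/A$.

Before each action, a learning method reports an estimate $q_n(a)$ of each $Q^*(x_n,a)$. Its error is

$$E_n=\max_a|q_n(a)-Q^*(x_n,a)|.$$

For a sequence $v$, write $\langle v\rangle=\limsup_N\frac1N\sum_{n\le N}|v_n|$. The aim is to make $\langle E\rangle$ zero. The *loss* of action $a$ at step $n$ is $V^*(x_n)-Q^*(x_n,a)$, and an action maximizing $q_n$ has loss at most $2E_n$.

For a countable Borel partition $\Pi$ of $X$, define

$$\rho_\Pi=\limsup_{N\to\infty}\frac{\#\{\text{cells of }\Pi\text{ that meet }S_N\}}{N},\qquad S_N=\{x_1,\dots,x_N\}.\tag{2}$$

The *novelty* $\rho\in[0,1]$ of the trajectory is the essential supremum of these random variables over all $\Pi$.¹

Novelty is zero in a finite world. It can also be zero when no state ever recurs. Suppose, for example, that every transition law is bounded above by one finite measure $\nu$. Under any behaviour, the frequency of visits outside the first $I$ cells is then at most the $\nu$-measure of the remaining cells. This tends to 0 as $I$ grows, so $\rho=0$.

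The learner is built from *tables*. A table has a learning rate $0<\alpha<1$ and an integer $K\ge1/\alpha$. Step $n$ belongs to epoch $e$ if $4^e\le n<4^{e+1}$. The table looks up a pair $(x,a)$ as follows:

- Until the pair has been tried $K$ times, it uses a *shared* entry. This is indexed by the current epoch $e$, the dyadic interval of length $2^{-e}$ containing $x$, and $a$. Shared entries start at 0.
- After that it uses a *private* entry for good. This starts at the mean of the $K$ values reported for the pair at its first $K$ tries.

The table reports as $q_n(a)$ the entry serving $(x_n,a)$. After the step, the entry that supplied $q_n(a_n)$ is replaced by

$$(1-\alpha)\,q_n(a_n)+\alpha\,[r_n+\gamma\hat V_n],\tag{3}$$

where $\hat V_n\in[0,1]$ is an estimate of $V^*(x_{n+1})$. We use two choices of $\hat V_n$.

In the *single table*, $K=\lceil1/\alpha\rceil$, and $\hat V_n$ is the largest of the entries that will serve $x_{n+1}$ at step $n+1$, read before the update. This is Watkins's rule with a particular assignment of entries.

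In the *ladder* there is one table, or rung, for each $j\ge1$, with

$$\alpha_j=\gamma^{2j},\qquad K_j=\lceil j^2/\alpha_j\rceil,\qquad \hat V_n=\max_aq^{j-1}_{n+1}(a).$$

Here $q^j$ is the report of rung $j$, $q^0\equiv0$, and rungs are updated in increasing order. Training each table on the one below is the fixed-horizon method of De Asis et al. (2020).

The ladder chooses which rung to report by comparing the rungs with one another, in the spirit of Lepski (1991). Put

$$c=25+4\log(1/\eta)+32A/\eta,$$

and let $j_i$ be the least $j\ge1$ with $cj^3\gamma^j\le4^{-i}$. Write $q_t$ for the ladder's past reports, and

$$D_i(n)=\sum_{t\le n}\max_a|q_t(a)-q^{j_i}_t(a)|.$$

At step $n$ the ladder picks the least $i\le n$ with $D_i(n-1)>3\cdot4^{-i}n$, or $i=n$ if there is none. It reports $q_n=q_n^{j_i}$.²

**Theorem 1**

*In every world as above, under every $\eta$-exploring behaviour, the following hold with probability 1.*

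*(a) On the event $\rho=0$, the single table has*

$$\langle E\rangle\le\frac{30\log(2/\eta)}{(1-\gamma)^2}\sqrt\alpha .$$

*(b) The ladder has $\langle E\rangle=0$ on the event $\rho=0$. Elsewhere it has*

$$\langle E\rangle\le C\rho^\kappa\log^3(e/\rho),\qquad\kappa=\min\Big\{\frac13,\frac{\log\gamma}{\log\eta}\Big\},$$

*where $C$ depends only on $\gamma$ and $\eta$.*

The converse covers all methods, including randomized ones and ones that are told the transition law and the behaviour.

**Theorem 2**

*(a) Take any world, $\eta$-exploring behaviour and countable Borel partition $\Pi$. There is an $\eta$-exploring behaviour that ignores rewards and gives the sequence of states and actions the same law. Under it, for every method there is a deterministic reward function such that, with probability 1, the greedy actions have upper average loss at least $(1-\gamma)\rho_\Pi/2$, and $\langle E\rangle\ge(1-\gamma)\rho_\Pi/4$.*

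*(b) For every $\eta\le1/2$, integer $h\ge1$ and method, there are a two-action world and an $\eta$-exploring behaviour such that $\rho\le h\eta^h$ with probability 1, while $\langle E\rangle\ge(1-\gamma)\gamma^h/2$ with positive probability.*

Thus a law of states and actions produced by exploring behaviour allows vanishing average error for all rewards *if and only if* $\rho=0$ with probability 1. Whenever it does, the ladder achieves this.

Part (b) rules out every general bound $C\rho^{\kappa'}$ with $\kappa'>\log\gamma/\log\eta$. So the exponent in Theorem 1 is the best possible when $\gamma^3\ge\eta$. Since $\eta\le1/2$, this includes every $\gamma\ge0.8$.

## 3. The convergence proof

The proof starts from the action-replay process of Watkins and Dayan. Write the target $r_t+\gamma\hat V_t$ of each step on a card, and place the card on the pile of the entry it updated. To read an entry, go down its pile, stopping at each card with probability $\alpha$. At the bottom of a private pile, jump to a randomly chosen one of the pair's first $K$ tries and continue down the shared pile as it stood then. The entry equals the expected value of the card reached, with 0 at the bottom of a shared pile.

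Watkins and Dayan show that their replay process approaches the real one. Here it need not, since the learning rate is constant and a pile can mix unrelated states. We count instead how often each card is replayed: in total, little more than once over the agent's whole life. Bounds on the total weight of an observation are central to Stone (1977), and were used for finite-world Q-learning by Jin et al. (2018).

Errors therefore spread in a limited way. One step of replay shrinks an error by $\gamma$, while the maximum over actions can make it about $1/\eta$ times as frequent. To follow size and frequency together, define for $0<\theta\le1$

$$M(v;\theta)=\inf_{s\ge0}\Big\{s+\frac1\theta\big\langle(|v|-s)_+\big\rangle\Big\}.\tag{4}$$

This is a long-run version of the mean of the largest fraction $\theta$ of the $|v_n|$ (Rockafellar & Uryasev, 2000). On bounded sequences it is a seminorm, increasing in $|v|$ and unchanged by a shift of time. Directly from the definition,

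$$M(v;1)=\langle v\rangle,\qquad M(v;\theta)\le\langle v\rangle/\theta,\qquad M(v;\theta)\le\sup_n|v_n|.$$

Fix one table, and write

$$q^*_n=Q^*(x_n,a_n),\qquad d_n=q_n(a_n)-q_n^*,$$

$$\xi_n=r_n+\gamma V^*(x_{n+1})-q_n^*,\qquad v_n=\hat V_n-V^*(x_{n+1}).$$

The card for step $n$ carries $q_n^*+\xi_n+\gamma v_n$. The noise $\xi_n$ is bounded by 1 and has mean zero given $\mathcal F_n$ and $a_n$. Let $R_{nt}$, for $t<n$, be the probability that reading $q_n(a_n)$ stops at card $t$. Put $\omega=1+1/(\alpha K)\le2$.

### 3.1. Lemmas

Lemma A describes the replay. Lemma B bounds the three sources of error, and Lemma C justifies the choice among rungs. Random statements hold with probability 1.

**Lemma A**

*The rows of $R$ sum to at most 1, its columns sum to at most $\omega$, and*

$$d=R\xi+(Rq^*-q^*)+\gamma Rv.$$

The three terms are the noise, the cost of sharing entries, and the error inherited from successor states.

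**Lemma B**

**B.1** *For all $\theta$, $M(Rv;\theta)\le M(v;\theta/\omega)$ and $M(E;\theta)\le M(d;\eta\theta)$.*

The first bound comes from the column sums. The second holds because the worst-estimated action is tried with probability at least $\eta$.

**B.2** *For all $\theta$, $M(R\xi;\theta)\le4\sqrt\alpha\,(4+\log(1/\theta))$.*

This holds even if the behaviour seeks out entries with large noise, since every visit tends to reduce that noise.

**B.3** *If Borel sets $G_k$ decrease to the empty set, then $\lim_k\limsup_N|S_N\cap G_k|/N\le\rho$.*

Otherwise the sets could be cut into a partition with $\rho_\Pi>\rho$. For $\rho=0$ this is a known property of Hanneke's condition (see Blanchard, Hanneke & Jaillet, 2023a, who also treat the early and late visits to a state differently).

**B.4** *$\langle Rq^*-q^*\rangle\le4AK\rho$.*

The states at which fine cells misrepresent $Q^*$ form a shrinking sequence of sets, and each state uses shared entries at most $AK$ times.

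**Lemma C**

*If rung $j_i$ has average error at most $4^{-i}$ for every $i\le I$, then the ladder has $\langle E\rangle\le4\cdot4^{-I}$.*

This holds path by path, however the other rungs behave.

### 3.2. The theorem

Lemmas A and B give, for every table and every $\theta$,

$$M(E;\theta)\le4\sqrt\alpha\Big(4+\log\frac1{\eta\theta}\Big)+\frac{4AK\rho}{\eta\theta}+\gamma M\Big(v;\frac{\eta\theta}{\omega}\Big).\tag{5}$$

In the single table an update moves one entry by at most $\alpha$, so $|v_n|\le E_{n+1}+\alpha$. Suppose $\rho=0$, and iterate (5) from $\theta=1$. After $s$ iterations $\theta\ge(\eta/2)^s$, and the remainder is at most $\gamma^s$. Hence

$$\langle E\rangle\le\sum_{s\ge0}\gamma^s\Big[4\sqrt\alpha\Big(4+(s+1)\log\frac2\eta\Big)+\alpha\Big]\le\sqrt\alpha\,\Big[\frac{17}{1-\gamma}+\frac{4\log(2/\eta)}{(1-\gamma)^2}\Big].$$

This proves (a).

For (b), let $E^j$ be the error of rung $j$. On that rung $|v_n|\le E^{j-1}_{n+1}$, and $E^0\le1$. Apply (5) to rungs $j,j-1,\dots,1$ in turn, starting from $\theta=1$. Since $\prod_i(1+i^{-2})<4$, we have $\theta\ge\eta^s/4$ after $s$ iterations. Therefore

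$$\langle E^j\rangle\le\gamma^j+\sum_{s=0}^{j-1}\gamma^s\Big[4\gamma^{j-s}\Big(6+j\log\frac1\eta\Big)+\frac{16AK_{j-s}\,\rho}{\eta^{s+1}}\Big].$$

Put $\mu=\min\{\eta,\gamma^3\}$, so that $\mu^\kappa=\gamma$. We have $K_{j-s}\le2j^2\gamma^{-2(j-s)}$, and

$$\gamma^s\eta^{-s}\gamma^{-2(j-s)}=\gamma^j\eta^{-s}\gamma^{-3(j-s)}\le\gamma^j\mu^{-j}.$$

It follows that

$$\rho\le\mu^j\quad\text{implies}\quad\langle E^j\rangle\le cj^3\gamma^j.\tag{6}$$

If $\rho=0$, Lemma C now applies for every $I$, and $\langle E\rangle=0$.

If $\rho>0$, let $J=\lfloor\log\rho/\log\mu\rfloor$. Then $\rho\le\mu^J$ and $\gamma^J\le\rho^\kappa/\gamma$. When $J=0$, the bound $\langle E\rangle\le1\le\rho^\kappa/\gamma$ is enough. When $J\ge1$, we claim that

$$\langle E\rangle\le16cJ^3\gamma^J.$$

This is trivial unless $cJ^3\gamma^J\le1/4$. In that case take the largest $I$ with $cJ^3\gamma^J\le4^{-I}$. Then $j_i\le J$ for all $i\le I$, so (6) and Lemma C give $\langle E\rangle\le4\cdot4^{-I}\le16cJ^3\gamma^J$. Since $J\le\log(1/\rho)/\log(1/\mu)$ and $A\le1/\eta$, this proves (b). ∎

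## 4. Discussion and conclusions

Two questions remain: which trajectories have zero novelty, and whether an agent that can learn the values can also learn to act optimally.

When the behaviour is a fixed stationary policy, possibly randomized, the first has a complete answer that does not mention partitions.

**Theorem 3**

*Suppose the states form a time-homogeneous Markov chain. There is a Borel set $X_+$, either empty or carrying an invariant probability, with the following properties.*

*(a) On the event that the chain enters $X_+$, each Borel set has a limiting frequency of visits with probability 1, and $\rho=0$.*

*(b) On the event that it does not, $\rho=\limsup_N|S_N|/N$ with probability 1.*

So under a stationary exploring policy there are just two ways for learning to be possible. Either the trajectory settles into statistical equilibrium, or all but a vanishing fraction of its steps are at states it has seen before. Shared entries serve the first case and private entries the second.

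For example, let an agent move in uniformly random directions on the grid $\m{Z}^d$. Its novelty is its probability of never returning to the start (Dvoretzky & Erdős, 1951). It can learn the optimal values of every bounded reward landscape, on average along its path, when $d\le2$. No method can do so when $d\ge3$.

For the second question, let $\Delta_n$ be the loss of the action actually taken.³ An agent that is $\epsilon$-greedy with respect to the ladder has $\langle\Delta\rangle\le\epsilon+2\langle E\rangle$. By Theorem 1 it has $\langle\Delta\rangle\le\epsilon$ whenever its novelty is zero.

One would expect to reach zero loss by letting exploration fade. This works in finite communicating worlds (Singh et al., 2000). Zero loss is also attainable in contextual bandits with finitely many actions under Hanneke's condition (Blanchard, Hanneke & Jaillet, 2023a). In general it is not.

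**Theorem 4**

*For every $\gamma$ there are a transition law and an initial distribution, with three actions, such that:*

*(a) every behaviour has $\rho=0$ with probability 1;*

*(b) no agent, even one that knows the transition law, has $\langle\Delta\rangle=0$ with probability 1 for every reward law.*

In this world the worst-case loss can be made as small as we like, but it cannot be made zero. The construction lets the agent test each place only once, so a lucky reward cannot be told from a good place. Blanchard, Hanneke and Jaillet (2023b) obtained related impossibility results for bandits whose rewards change adversarially. Here the reward law is fixed, and the obstacle comes from the agent's effect on the state.

These results do not contain the theorem of Watkins and Dayan, which allows disconnected episodes and vanishing exploration and gives convergence at every pair. We require (1), and we bound an average along the trajectory. Some averaging is unavoidable: in the construction for Theorem 2(a), errors of fixed size recur forever if infinitely many cells are visited. The bounds are asymptotic, and we have not determined the best exponent when $\gamma^3<\eta$.

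## Notes

1. That is, $\rho$ is the least random variable, up to null sets, that dominates each $\rho_\Pi$ with probability 1. Each partition is fixed in advance of the trajectory. Hanneke's condition is that $\rho=0$ with probability 1.
2. Each report involves only finitely many rungs, so it can be computed from the steps seen so far. We make no claim about the efficiency of the ladder.
3. With probability 1, $\sum_{n\le N}\Delta_n=\sum_{n\le N}[(1-\gamma)V^*(x_n)-r_n]+o(N)$. So $\langle\Delta\rangle=0$ means that the discounted return collected from step $n$ onwards matches $V^*(x_n)$ on average. This is the weak asymptotic optimality of Lattimore and Hutter (2011).

## Appendix

Throughout, *the strong law* is the fact that averages of bounded martingale differences tend to 0 with probability 1. Let

$$m=\sum_{n\ge1}2^{-n}\,\mathrm{Law}(x_n).$$

With probability 1, the trajectory never visits a given $m$-null set. The measure $m$ is used only in the proofs.

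### The action-replay process

Call step $n$ shared or private according to the entry it updates, and let $c_n$ be the number of earlier updates of that entry.

If $t<n$ updates the same entry as $n$, put $W_{nt}=\alpha(1-\alpha)^{c_n-c_t-1}$. If $n$ is private and $t$ is one of the first $K$ tries of $(x_n,a_n)$, put $H_{nt}=(1-\alpha)^{c_n}/K$. All other elements of $W$ and $H$ are 0. The replay matrix is

$$R=W+HW.$$

### Lemma A: each card has total weight at most $\omega$

**Proof**

Row $n$ of $W$ sums to $1-(1-\alpha)^{c_n}$, and row $n$ of $H$ sums to at most $(1-\alpha)^{c_n}$. So the rows of $R$ sum to at most 1.

The columns of $W$ sum to at most $\sum_{i\ge0}\alpha(1-\alpha)^i=1$, and those of $H$ to at most $1/(\alpha K)\le1$. So the columns of $R$ sum to at most $\omega$.

Let $z=q^*+\xi+\gamma v$ be the sequence of targets. Unrolling (3) gives $q_n(a_n)=(Wz)_n$ at shared steps. At a private step, the initial value of the entry adds $\sum_tH_{nt}q_t(a_t)$. Every $t$ in this sum is shared, so the sum equals $(HWz)_n$. Hence $q_n(a_n)=(Rz)_n$ at every step. ∎

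### Lemma B

#### B.1 Replay and exploration

**Proof**

Let $T$ be any nonnegative lower-triangular matrix with row sums at most 1 and column sums at most $w\ge1$. For $s\ge0$,

$$(|(Tv)_n|-s)_+\le\sum_tT_{nt}(|v_t|-s)_+.$$

Summing over $n\le N$ gives

$$\langle Tv\rangle\le w\langle v\rangle,\qquad M(Tv;\theta)\le M(v;\theta/w).\tag{7}$$

This applies to $R$ with $w=\omega$, and to $W$ and $H$ with $w=1$.

The report $q_n$ is $\mathcal F_n$-measurable, so (1) gives

$$\mathbb E[(|d_n|-s)_+\mid\mathcal F_n]\ge\eta\,(E_n-s)_+.$$

By the strong law, $\langle(|d|-s)_+\rangle\ge\eta\langle(E-s)_+\rangle$ for all rational $s\ge0$, and by continuity for all $s\ge0$. Substituting in (4) gives the second claim. ∎

#### B.2 Noise

**Proof**

Let $Y=W\xi$. This is the content of an auxiliary table whose entries all start at 0 and are updated towards $\xi_n$ at rate $\alpha$, read just before update $n$. Thus $|Y_n|\le1$, and $Y_n$ is determined by $\mathcal F_n$ and $a_n$.

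Divide the auxiliary entries by $2\sqrt\alpha$, and put $Z_n=Y_n/(2\sqrt\alpha)$. Update $n$ changes its rescaled entry by

$$h_n=\tfrac12\sqrt\alpha\,\xi_n-\alpha Z_n,\qquad|h_n|\le\sqrt\alpha\le1.$$

Since $\cosh(|z|+1)\le3\cosh z$, Taylor's theorem gives

$$\cosh(Z_n+h_n)-\cosh Z_n\le\tfrac12\sqrt\alpha\,\xi_n\sinh Z_n-\alpha\big[Z_n\sinh Z_n-\tfrac32\cosh Z_n\big].$$

The bracket is at least $\cosh Z_n-26$. Indeed $\frac52\cosh z\le26$ when $|z|\le3$, and $z\tanh z\ge\frac52$ when $|z|\ge3$.

The sum of $\cosh(\cdot)-1$ over all rescaled entries starts at 0 and stays nonnegative. The terms $\xi_n\sinh Z_n$ are bounded martingale differences. Summing over $n$ and applying the strong law gives $\langle\cosh Z\rangle\le26$, and so $\langle e^{|Z|}\rangle\le e^4$.

Take $s=3+\log(1/\theta)$ in (4) and use $y_+\le e^{y-1}$. This gives $M(Z;\theta)\le4+\log(1/\theta)$. Finally $R\xi=Y+HY$, so (7) gives $M(R\xi;\theta)\le2M(Y;\theta)=4\sqrt\alpha\,M(Z;\theta)$. ∎

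#### B.3 Shrinking sets contain few distinct visited states

**Proof**

Let $Z=\lim_k\limsup_N|S_N\cap G_k|/N$, and fix $\tau,\delta>0$. Starting from $k_1=1$, choose deterministic integers $T_j$, $k_{j+1}$ and $e_j$ as follows.

On the event $Z>\tau$, there are arbitrarily large $N$ with $|S_N\cap G_{k_j}|>\tau N$. Choose $T_j$ so that, outside an event of probability $\delta2^{-j}$, $Z>\tau$ implies that some such $N$ lies in $[j,T_j]$.

The set $S_{T_j}$ is finite. So we can choose $k_{j+1}>k_j$ and $e_j$ such that, outside a further event of probability $\delta2^{-j}$, this set misses $G_{k_{j+1}}$ and its points lie in distinct dyadic intervals of length $2^{-e_j}$.

Let $\Pi$ consist of $X\setminus G_1$ and, for each $j$, the pieces into which those intervals cut $G_{k_j}\setminus G_{k_{j+1}}$. This is a countable partition of $X$. Outside an event of probability $2\delta$, $Z>\tau$ implies that for every $j$ there is an $N\ge j$ at which $S_N$ meets more than $\tau N$ cells. Then $\rho\ge\rho_\Pi\ge\tau$.

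Hence $\text{Prob}[Z>\tau>\rho]\le2\delta$. Let $\delta\to0$, and let $\tau$ range over the positive rationals. ∎

#### B.4 The cost of sharing entries

**Proof**

Let $g_e(x,a)$ be the $m$-average of $Q^*(\cdot,a)$ over the dyadic interval of length $2^{-e}$ containing $x$, or 0 if that interval is null. By martingale convergence, $g_e(x,a)\to Q^*(x,a)$ for all $a$ and all $x$ outside an $m$-null set.

Put $b_n=q_n^*-g_e(x_n,a_n)$ at a shared step in epoch $e$, and $b_n=0$ at a private step. Given $\epsilon>0$, let $G_k$ be the set of $x$ outside the null set such that $|g_e(x,a)-Q^*(x,a)|>\epsilon$ for some $a$ and some $e\ge k$. These sets decrease to the empty set. Each state accounts for at most $AK$ shared steps, so

$$\langle b\rangle\le\epsilon+AK\limsup_N|S_N\cap G_k|/N.$$

Letting $k\to\infty$ and then $\epsilon\to0$, B.3 gives $\langle b\rangle\le AK\rho$.

Put $\beta_n=(Wq^*)_n-q_n^*$ at shared steps, and $\beta_n=0$ otherwise. All steps that update one shared entry have the same value of $g_e$. Hence, at a shared step,

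$$|\beta_n|\le|(Wb)_n|+|b_n|+(1-\alpha)^{c_n}.$$

At most $2A\sqrt N$ shared entries are used by step $N$, and each contributes at most $1/\alpha$ to the sum of the last terms. So (7) gives $\langle\beta\rangle\le2\langle b\rangle$.

At a private step $n$, row $n$ of $W+H$ sums to 1 and involves only steps $t$ with $q_t^*=q_n^*$. It follows that $(Rq^*)_n-q_n^*=(H\beta)_n$ there. Thus $Rq^*-q^*=\beta+H\beta$ at all steps, and $\langle Rq^*-q^*\rangle\le2\langle\beta\rangle\le4AK\rho$. ∎

### Lemma C: choosing among the rungs

**Proof**

Write $\epsilon_i=4^{-i}$. We show by induction that each index $i<I$ is picked only finitely often.

Suppose that no index below $i$ is picked after step $n_0>i+1$. For $n>n_0$, let $s$ be the last step in $(n_0,n]$ at which an index above $i+1$ was picked, or $s=n_0$ if there is none. By the selection rule,

$$D_{i+1}(s)\le3\epsilon_{i+1}n+n_0.$$

At every step in $(s,n]$ the index picked is $i$ or $i+1$. The triangle inequality and the hypothesis therefore give

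$$\begin{aligned}D_i(n)&\le D_{i+1}(s)+\sum_{t\le n}\max_a|q_t^{j_i}(a)-q_t^{j_{i+1}}(a)|\\&\le(4\epsilon_{i+1}+\epsilon_i)\,n+o(n)=2\epsilon_in+o(n).\end{aligned}$$

So $i$ is eventually never picked, which completes the induction.

From some step on, then, index $I$ is picked whenever $D_I(n-1)>3\epsilon_In$, and $D_I$ does not grow at such a step. At other steps it grows by at most 1. Hence $\limsup D_I(n)/n\le3\epsilon_I$. Adding the error of rung $j_I$ gives the claim. ∎

### Theorem 2: the converse

**Proof of (a)**

Let the new behaviour draw $a_n$ from its original conditional law given $x_1,a_1,\dots,x_n$. This ignores rewards and satisfies (1). By induction on $n$, it gives the states and actions their original law.

Following Hanneke (2021), label the cells at random. For each cell of $\Pi$ choose one of two fixed actions by an independent fair coin. That action pays $1-\gamma$ throughout the cell, and all others pay 0. Then $V^*\equiv1$, and every unpaid action has loss $1-\gamma$.

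At the first visit to a cell, its label is independent of everything observed. So the method's greedy action is unpaid with conditional probability at least $1/2$. By the strong law, the greedy actions have upper average loss at least $(1-\gamma)\rho_\Pi/2$, with probability 1 over labels and trajectory. By Fubini's theorem the same holds for some fixed labelling. Since the greedy loss is at most $2E_n$, the bound on $\langle E\rangle$ follows. ∎

**Proof of (b)**

We use a chain of the familiar combination locks. The same kind of exponent arises in planning (Bubeck & Munos, 2010).

The states are $(i,s)$ with $i\ge1$ and $0\le s<h$, starting at $(1,0)$. Action 1 increases $s$, except that at $s=h-1$ it pays $(1-\gamma)\sigma_i$ and leads to $(i+1,0)$. Action 2 returns to $(i,0)$. There are no other rewards, and the $\sigma_i$ are independent fair bits. The behaviour takes action 1 independently with probability $\eta$.

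Finishing a lock needs $h$ consecutive uses of action 1, which occur with frequency $\eta^h$. Each lock has $h$ states, so $\rho\le h\eta^h$.

Action 1 is always optimal, and

$$Q^*((i,s),1)=(1-\gamma)\gamma^{h-1-s}\sum_{k\ge0}\gamma^{kh}\sigma_{i+k}.$$

While the agent is in lock $i$, the bit $\sigma_i$ is independent of its observations and of the other bits. Hence $\mathbb E[E_n]\ge(1-\gamma)\gamma^h/2$ for every $n$.

We may assume the reports lie in $[0,1]$, since clipping only reduces the error. The reverse Fatou lemma gives $\mathbb E\langle E\rangle\ge(1-\gamma)\gamma^h/2$. Some fixed sequence of bits attains this bound on the expectation. ∎

### Theorem 3: the novelty of a Markov chain

We use Neveu's decomposition (Neveu, 1967; Krengel, 1985, section 3.4):

> Let $T$ be a positive contraction of $L_1(m)$, with adjoint $P$ on $L_\infty(m)$. There are nonnegative $f\in L_1$ and $h\in L_\infty$ such that $Tf=f$, the sets $\{f>0\}$ and $\{h>0\}$ partition the space up to a null set, and $\sum_iP^{k_i}h$ is essentially bounded for some $k_1<k_2<\cdots$.

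**Proof**

The chain's kernel $P$ satisfies $mP\le2m$. So it acts on $L_\infty(m)$ as the adjoint of a positive contraction of $L_1(m)$, and the decomposition applies. Let $X_+=\{f>0\}$, taken to be empty if it is null. Otherwise $f$, normalized, is the density of an invariant probability $\pi$.

For (a), start the chain from $\pi$. By Birkhoff's theorem each Borel set has a limiting frequency, and the frequencies of the cells of a given $\Pi$ sum to 1. The number of cells visited is at most $I$ plus the number of visits outside the first $I$ cells. So $\rho_\Pi=0$.

Each of these conclusions therefore holds from $\pi$-almost every starting state. The exceptional states in $X_+$ form an $m$-null set, which the actual trajectory avoids. The Markov property at the time of entry gives (a).

For (b), let $\sum_iP^{k_i}h\le C_0$ almost everywhere. For fixed $k$, the averages of $h(x_{n+k})-P^kh(x_n)$ tend to 0, by $k$ applications of the strong law. Summing over $k=k_1,\dots,k_I$ gives $I\,\langle h(x_n)\rangle\le C_0$ for every $I$. Hence each set $\{h\ge1/k\}$ is visited with frequency 0.

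The sets $G_k=\{0<h<1/k\}$ decrease to the empty set. On the event that $X_+$ is never entered,

$$\limsup_N|S_N|/N=\limsup_N|S_N\cap G_k|/N\qquad\forall k.$$

By B.3, whose proof does not use (1), this is at most $\rho$. The reverse inequality is immediate from (2). ∎

### Theorem 4: values can be learnable when optimal behaviour is not

#### The world

A state is $(l,u,k,f)$. Here $l\ge1$ is an integer *level*, $u\in[0,1)$ is a *room label*, $k\ge1$ is an integer *door*, and $f\in\{0,1\}$ is a *flag*. A *new room* at level $l$ has a uniform label, flag 0, and an independent door equal to $k$ with probability $2^{-k}$. The agent starts in a new room at level 1.

There are three actions:

- *Exit* leads to a new room at level $k$.
- *Wait* leads with probability $1/l$ to a new room at level $l$, and otherwise changes nothing.
- *Probe* leads with probability $1/l$ to a new room at level $l$, and otherwise sets the flag to 1.

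**Proof of (a)**

For each step, draw in advance an independent label, door and uniform number. The label and door are used if a new room is needed. The uniform number decides whether a wait or probe renews the room.

Fix a partition and an integer $L$. The states visited at levels up to $L$ lie in $2L$ sequences, one for each level and flag, formed from the labels and doors drawn. Each sequence is independent and identically distributed, so its first $N$ terms meet $o(N)$ cells.

A room above level $L$ is reached either through a door above $L$ or by a renewal whose uniform number is below $1/L$. Each room's door is used at most once, and each room has two states. Hence $\rho_\Pi\le2(2^{-L}+1/L)$. Let $L\to\infty$. ∎

#### The rewards

Put $w=(1-\gamma)/2$ and $\delta=(1-\gamma)w/2$. Choose a set of *active* levels. Call a state a *staying* state if its level is active and its door is not a higher active level.

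At any other state, exit pays $w$ and the other two actions pay 0. At a staying state, exit pays 0, and wait and probe pay $w$, with one exception. A *first probe*, made with flag 0, pays $w+\delta\sigma$, where $\sigma=\pm1$ is the room's *sign*.

At a *noisy* active level, the sign is drawn afresh and is $+1$ with probability $1/3$. At a *frozen* active level, it is a fixed step function of $u$. A room allows only one first probe. So at a noisy level we may regard the sign as drawn when the room is created and hidden until that probe.

Two facts hold for all such rewards.

*Fact 1. An action that pays 0 has loss at least $w/2$.* Every state has an action paying $w$, and no reward exceeds $w+\delta$. So $w\le(1-\gamma)V^*\le w+\delta$, and the loss is at least $w-\gamma\delta/(1-\gamma)\ge w/2$.

*Fact 2. At a frozen level, waiting with flag 0 in a room of sign $+1$ has loss at least $(1-\gamma)\delta$.* By Fact 1 we may assume the state is a staying state. Let $D$ be its optimal value minus that of the same room with flag 1. Comparing the three actions in the two states gives

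$$D\le\max\{0,\ \gamma(1-1/l)D,\ \delta\},$$

so $D\le\delta$. Probing therefore beats waiting by $\delta-\gamma(1-1/l)D\ge(1-\gamma)\delta$.

**Proof of (b)**

Suppose some agent has $\langle\Delta\rangle=0$ with probability 1 for every reward law. We construct levels $1=l_1<l_2<\cdots$, their sign functions, and times $N_1<N_2<\cdots$ in stages.

At stage $j$, let the active levels be $l_1,\dots,l_j$. The first $j-1$ are frozen as already chosen, and $L=l_j$ is noisy. Call a set of steps *negligible* if its frequency is 0 with probability 1.

*The agent settles at level $L$.* By Fact 1, actions paying 0 are negligible. These include all exits from level $L$, so arrivals at $L$ from other levels are negligible too.

At a state off level $L$ whose door is $L$, every action either pays 0 or is such an arrival. So visits to these states are negligible. Each new room has door $L$ with probability $2^{-L}$. By the strong law, new rooms off level $L$ are therefore negligible.

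A step off level $L$ whose action does not pay 0 is an exit, or is taken at an active level below $L$. Either way it produces a new room with conditional probability at least $1/L$. That room is off level $L$ or marks an arrival. By the strong law again, steps off level $L$ are negligible.

*The agent stops probing.* Exit is never optimal at level $L$, and no action there has mean reward above $w$. So $V^*=w/(1-\gamma)$ throughout that level, and a first probe has loss $\delta/3$. First probes are therefore negligible. Each step with flag 1 at level $L$ ends the room with probability at least $1/L$, so these steps are negligible as well. Thus all but negligibly many steps are waits at level $L$ with flag 0.

*It misses a third of the good rooms' share.* Let $\chi_n$ indicate that the current room is at level $L$ and has hidden sign $+1$. At a wait on level $L$, given the past and the hidden signs so far, $\chi_{n+1}-\chi_n$ has mean $(1/3-\chi_n)/L$. Summing and using the strong law shows that the average of $\chi_n$ tends to $1/3$.

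So we can choose $N_j>N_{j-1}$ such that the following event $B_j$ has probability at least $0.9$: at least $N_j/4$ of the first $N_j$ steps are waits at level $l_j$, with flag 0 and sign $+1$.

*Freezing the level.* Cut $[0,1)$ into $10N_j^2$ equal intervals, and give them independent signs, each $+1$ with probability $1/3$. Use this random step function at level $l_j$. Up to step $N_j$, the resulting process can be coupled to agree with the noisy one unless two room labels fall in the same interval. That has probability at most $0.1$. Hence some fixed step function gives $B_j$ probability at least $0.8$. Freeze level $l_j$ with it.

Choose $l_{j+1}>l_j$ with $N_j2^{1-l_{j+1}}\le0.1$. Then, with probability at least $0.9$, none of the first $N_j$ states has a door or level as high as $l_{j+1}$. This completes stage $j$.

*The limit.* Now make all the $l_j$ active and frozen. These rewards agree with the frozen rewards of stage $j$ at every state whose level and door are below $l_{j+1}$. So each $B_j$ has probability at least $0.7$, and with probability at least $0.7$ infinitely many of them occur. On that event Fact 2 gives $\langle\Delta\rangle\ge(1-\gamma)\delta/4$, a contradiction. ∎
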